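# A Sign Change Costs One Dimension in Nonparametric Importance Sampling

Claude

*Autonomous unpublished manuscript*

*Extended Abstract.* When an integrand takes both signs, even the optimal importance sampling proposal leaves a positive variance. Nonparametric samplers aim at this variance without knowing the proposal in advance. We ask how many of $N$ draws must be lost in learning it. The obstacle is that the optimal proposal avoids the zero set of the integrand, which is where errors in the proposal are most expensive. For integrands of smoothness $s>1$ on $[0,1]^d$ that cross zero with nonzero slope, we show that the minimax number of lost draws has exact order $N^{1-2s/(d+1)}\log N$ if $2s<d+1$, order $(\log N)^2$ if $2s=d+1$, and order one otherwise. Without zeros the corresponding learning exponent is $2s/d$, so a sign change adds one to the dimension. The lower bound covers all sequential choices of proposals. It is attained by a sampler that interpolates the signed integrand on dyadic bins and needs no pilot stage. We also give local bounds at every smooth integrand, with no condition on its zeros, and a self-normalized version that learns its optimal proposal at the same rate.

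## 1. INTRODUCTION

Consider the expectation $I=\int_\Omega\varphi p$ of a function $\varphi$ under a density $p$ on $\Omega=[0,1]^d$. Write $f=\varphi p$ and $A=\int|f|$. Importance sampling (IS) draws $x$ from a proposal $q$ and estimates $I$ by $f(x)/q(x)$. The variance is $\sigma_*^2+A^2\chi^2(q)$, where

$$
\sigma_*^2=A^2-I^2,\qquad \chi^2(q)=\int\frac{(q^*-q)^2}{q},\qquad q^*=\frac{|f|}{A}.
$$

If $f$ takes both signs, the optimal proposal $q^*$ has zeros and $\sigma_*>0$. Self-normalized IS (SIS) is in this situation for every nonconstant continuous $\varphi$, since its optimal proposal is proportional to $|\varphi-I|p$.

Nonparametric IS learns $q^*$ from evaluations of $f$. Zhang (1996) used a kernel estimator for positive integrands. Neddermeyer (2009) used the linear blend frequency polygon (LBFP) and also treated signed integrands and SIS. His Theorems 3 and 4 expand the mean square error (MSE) of a two-stage sampler around the optimal value. A convenient measure of the remainder is the *deficiency* (Hodges and Lehmann 1970)

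$$
D_N=N-\frac{\sigma_*^2}{\mathbf E(\hat I-I)^2},
$$

the number of draws that knowledge of $q^*$ would have saved. Optimizing the pilot size in those expansions gives deficiencies of order $N^{(d+2)/(d+4)}$ for IS and $N^{(d+4)/(d+8)}$ for SIS. No lower bound is given there, and the assumptions exclude an integrand that crosses zero with nonzero slope (see Section 4.1).

Later work has approached the cost of adaptation from several sides. Delyon and Portier (2018, 2021) prove first-order oracle properties for parametric and kernel samplers. Chen and Choe (2019) bound the second-order term of two-stage samplers for stochastic simulators whose optimal proposal is positive. Branchini and Elvira (2025) design an adaptive sampler that targets the optimal SIS proposal. Lu et al. (2018) formulate adaptive IS as a trade-off between exploration and exploitation. They bound the Kullback–Leibler regret on a fixed partition by $\mathcal O(N^{1/2}\log^{3/4}N)$ and propose, without analysis, a hierarchical variant. The closest minimax result is that of Achddou et al. (2019) for rejection sampling: for densities of smoothness $s\le1$ that are bounded away from zero, the number of rejections is $N^{1-s/d}$ up to logarithms. None of these works determines the effect of a zero set.

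We show that the smallest possible deficiency at a regular sign change has the order of

$$
\rho_N=\sum_{t=1}^N t^{-2s/(d+1)}\log(t+1)\asymp
\begin{cases}
N^{1-2s/(d+1)}\log N,&2s<d+1,\\
(\log N)^2,&2s=d+1,\\
1,&2s>d+1.
\end{cases}
$$

Here is the heuristic reason. A cube of side $h$ on the zero set has probability about $h^{d+1}$ under $q^*$. After $t$ nearly optimal draws, $f$ is therefore resolved there only at the scale $h=t^{-1/(d+1)}$. The uncertainty $h^s$ adds about $h^{2s}\log(1/h)$ to the variance. A deliberate visit to one such cube wastes about one draw. Ignorance of that cube costs only $h^{2s-2}\log(1/h)$ draws over $t$ steps, so for $s>1$ the visit does not pay.

Several ingredients are classical. A prescribed design density that vanishes is known to slow down regression (Gaïffas 2005); here the sampler is free to choose the design. We use dyadic partitions in the manner of Birman and Solomyak (1967), a local form of defensive sampling (Hesterberg 1995), and Assouad's method (Tsybakov 2009).

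Section 2 treats IS and Section 3 treats SIS. Section 4 compares our samplers with the two-stage LBFP method and discusses computation. Section 5 concludes, and the proofs are in the appendices.

## 2. SEQUENTIAL NONPARAMETRIC IMPORTANCE SAMPLING

A *sampler* chooses, for $t=1,\dots,N$, an almost everywhere positive density $q_t$, draws $x_t\sim q_t$, and evaluates $f(x_t)$. The choice may depend on $N$, on the earlier points and values, and on independent random numbers. The estimate is

$$
\hat I=\sum_{t=1}^N a_t\frac{f(x_t)}{q_t(x_t)},\tag{1}
$$

where $a_t\ge0$ is fixed before $x_t$ is drawn and $\sum_t a_t=1$. A discarded pilot stage corresponds to $a_t=0$. Define the regrets

$$
R_N=\sum_{t=1}^N\mathbf E\chi^2(q_t),\qquad H_N=\sum_{t=1}^N\mathbf E\int(\sqrt{q^*}-\sqrt{q_t})^2.
$$

With equal weights the MSE is $\sigma_*^2/N+A^2R_N/N^2$. For $f\ge0$ the regret $R_N$ thus accounts for the whole error.

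**Lemma 1.** *We have $H_N\le R_N$. If $\sigma_*>0$, then $D_N\ge H_N/3$ for every sampler, and $D_N\le A^2R_N/\sigma_*^2$ for equal weights.*

*Proof.* See Appendix A.

Cubes have sides parallel to the axes, and $\ell_Q$ is the side length of $Q$. Fix $s>0$, let $\Pi$ be the space of polynomials of total degree at most $\lfloor s\rfloor$, and put

$$
\|f\|_s=\sup_\Omega|f|+\sup_{Q\subset\Omega}\ \ell_Q^{-s}\inf_{P\in\Pi}\sup_Q|f-P|.
$$

This is equivalent to the Hölder norm for noninteger $s$ and to the Zygmund norm for integer $s$. It is finite for $f\in C^s$. For $s>1$ it controls the $C^{1,\gamma}$ norm for some $\gamma>0$ (Campanato 1964; DeVore and Sharpley 1984).

Let $n=\dim\Pi$. Let $v(x)\in\mathbb R^n$ list the values of an $L^2(\Omega)$-orthonormal basis of $\Pi$, and let $v_Q$ be $v$ composed with the translation and dilation that map $Q$ onto $\Omega$. Our sampler keeps a partition of $\Omega$ into dyadic bins. Each bin carries a polynomial and a list of points. Initially the only bin is $\Omega$, with the zero polynomial and an empty list.

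---

**Algorithm 1 – Sequential Nonparametric Importance Sampling**

For $t=1,\dots,N$:

*Step 1: Sampling*

- Let $g_t$ be the current piecewise polynomial and $\hat h_t(x)$ the side of the bin containing $x$.
- Draw $x_t$ from $q_t\propto|g_t|+\hat h_t^{\,s}$ and evaluate $f(x_t)$.

*Step 2: Refinement*

- Let $Q$ be the bin containing $x_t$. Append $x_t$ to its list if $v_Q(x_t)$ has distance at least $1/2$ from the span of the vectors $v_Q(z)$, $z$ in the list.
- If the list now has $n$ points, interpolate $f$ at them by a polynomial in $\Pi$. Replace $Q$ by its $2^d$ children, each with this polynomial and an empty list.

Return (1) with $a_t=1/N$.

---

**Assumption 1** $\|f\|_s\le L$ and $A\ge1/L$.

**Assumption 2** $s>1$, $f$ takes both signs, and $|f|+|\nabla f|\ge1/L$ on $\Omega$.

The algorithm needs neither $L$ nor any information on the zeros. Unless stated otherwise, the positive constants $c,C$ depend only on $d,s,L$.

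The error is described by a deterministic partition. Define the mass of a cube $Q\subset\Omega$ by

$$
\mu(Q)=\ell_Q^d\Big(\sup_Q|f|+\ell_Q^s\Big).
$$

For real $t\ge1$, let $\mathcal Q_t$ consist of the maximal dyadic cubes with $\mu(Q)\le1/t$. Let $h_t(x)$ be the side of the cube of $\mathcal Q_t$ containing $x$, and set

$$
\Psi_t(f)=\int_\Omega\frac{h_t^{2s}}{|f|+h_t^s}.
$$

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies $|f|/q_t\le C$ and $\mathbf E\chi^2(q_t)\le C\Psi_t(f)$ for all $t$.*

*Proof.* See Appendix A.

The same functional gives a lower bound, even in a neighborhood that shrinks to a single integrand.

**Theorem 3.** *Let $f_0$ satisfy Assumption 1, let $h_N$ be computed from $f_0$, and let $0<\eta\le1/(2L)$. Put*

$$
\mathcal N_N=\{f:\ \|f-f_0\|_s\le\eta,\ |f-f_0|\le h_N^s/2\}.
$$

*Then, with infima over all samplers and $c$ depending also on $\eta$,*

$$
cN\Psi_N(f_0)\le\inf\sup_{\mathcal N_N}H_N\le\inf\sup_{\mathcal N_N}R_N\le C\sum_{t=1}^N\Psi_t(f_0).
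$$

*Algorithm 1 satisfies the last bound.*

*Proof.* See Appendix A.

Our main result gives the exact order at a regular sign change. It includes the critical case $2s=d+1$, in which the two sides of Theorem 3 differ.

**Theorem 4.** *Let $f_0$ satisfy Assumptions 1 and 2, and let $\mathcal B=\{f:\|f-f_0\|_s\le\eta\}$ with $\eta>0$ sufficiently small. Then*

$$
\inf\sup_{\mathcal B}D_N\asymp\inf\sup_{\mathcal B}R_N\asymp\inf\sup_{\mathcal B}H_N\asymp\rho_N,
$$

*with constants that may depend on $f_0$ and $\eta$. Algorithm 1 attains these orders. The lower bounds remain valid under the restriction $\int f=\int f_0$.*

*Proof.* See Appendix A.

For $s=2$, the deficiency is bounded in dimensions one and two. It has order $(\log N)^2$ in dimension three and $N^{(d-3)/(d+1)}\log N$ in higher dimensions.

The extra dimension comes from having to pay for evaluations with draws. If $t$ evaluations on a regular grid were free, interpolation with $\hat h_t\asymp t^{-1/d}$ would give $\chi^2(q_t)\le Ct^{-2s/d}\log(t+1)$, by Lemma A.2 and (A.5) below.

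Other zero sets give other rates. Write $y_1,\dots,y_d$ for the coordinates centered at the midpoint of $\Omega$.

**Corollary 5.** *Let $f$ satisfy Assumption 1. In each case below, $\Psi_t(f)\asymp t^{-a}(\log t)^b$ as $t\to\infty$.*

1. *If $f$ has no zeros, then $a=2s/d$ and $b=0$.*
2. *If $f=y_1\cdots y_k$ with $1\le k\le d$ and $k<s$, then $a=2s/(d+k)$ and $b=k$.*
3. *If $f=y_1^k$ with an integer $2\le k\le s$, then $a=s(k+1)/(k(d+k))$ and $b=0$.*
4. *If $f$ is real analytic near $\Omega$ and $s$ is rational, then the relation holds for some rational $a$ and integer $b\ge0$.*

*If $a<1$, the minimax regrets of Theorem 3 at $f$ have exact order $N^{1-a}(\log N)^b$. If $a>1$, Algorithm 1 has bounded regret.*

*Proof.* See Appendix A.

In the second case, each sheet of the zero set through a common point costs one dimension and one logarithm.

## 3. SEQUENTIAL NONPARAMETRIC SELF-NORMALIZED IMPORTANCE SAMPLING

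Now each draw returns the values of $\varphi$ and of $\tilde p=\alpha p$, with $\alpha$ unknown. In this section

$$
f=(\varphi-I)\tilde p,\qquad q^*\propto|f|,\qquad\sigma_*=\int|\varphi-I|p.
$$

The asymptotic variance of SIS with proposal $q$ is $\sigma_*^2(1+\chi^2(q))$. We define $R_N$ and $D_N$ as before. The new difficulty is that $f$ cannot be evaluated, because it involves $I$.

---

**Algorithm 2 – Sequential Nonparametric Self-Normalized Importance Sampling**

Each bin carries two polynomials, initially zero. They form piecewise approximations $\hat p_t$ of $\tilde p$ and $g_t$ of $\varphi\tilde p$. For $t=1,\dots,N$:

*Step 1: Sampling*

- If $t\in\{1,2,4,8,\dots\}$, set $\delta_t=\int\hat h_t^{\,s}$ and $\breve I_t=\int g_t\big/\max\{\int\hat p_t,\delta_t\}$. Otherwise keep the previous values.
- Draw $x_t$ from $q_t\propto|g_t-\breve I_t\hat p_t|+\hat h_t^{\,s}+\delta_t$.

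*Step 2: Refinement*

- Proceed as in Algorithm 1, interpolating both $\tilde p$ and $\varphi\tilde p$.

Return
$$
\hat I=\frac{\sum_t\varphi(x_t)\tilde p(x_t)/q_t(x_t)}{\sum_t\tilde p(x_t)/q_t(x_t)}.
$$

---

**Assumption 3** $\|\tilde p\|_s$, $\|\varphi\tilde p\|_s$ and $\sup|\varphi|$ are at most $L$, $\alpha\ge1/L$, and $f$ satisfies Assumptions 1 and 2.

**Theorem 6.** *Under Assumption 3, Algorithm 2 satisfies $R_N\le C\rho_N$ and, for $N\ge2$,*

$$
\mathbf E(\hat I-I)^2=\frac{\sigma_*^2}{N}+\frac{\sigma_*^2R_N+\mathcal O\big(\sqrt{R_N\log N}+\log N\big)}{N^2}.
$$

*In particular $D_N\le C(\rho_N+\log N)$. Conversely, suppose that $\tilde p$ is bounded away from zero. Then there are $c,L'>0$ such that, for every $N$, every sampler has $R_N\ge c\rho_N$ for some $\varphi$ satisfying Assumption 3 with $L'$. This holds even if $\tilde p$ and $I$ are revealed to the sampler.*

*Proof.* See Appendix A.

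The converse concerns the summed asymptotic variances of the proposals. We claim no lower bound on the finite-sample MSE of arbitrary biased estimators.

## 4. APPLYING THE SEQUENTIAL SAMPLERS

### 4.1 Comparison With Two-Stage LBFP Sampling

The truncation assumptions of Neddermeyer (2009) cannot hold at a regular sign change. In his notation, let $e=h^4+(Mh^d)^{-1}$. His Assumption 3, with 4a or 4b, gives $e=o(h^2c_M^2)$. Since $e^2\ge4h^4/(Mh^d)$, this forces $Mc_M^4\to\infty$. But the $q^*$-probability of $\{q^*<c_M\}$ has order $c_M^2$, so his Assumption 5a or 5b forces $Mc_M^4\to0$.

Our samplers differ from his in two main respects. They keep learning from all draws, and they take the absolute value after interpolating. The next result bounds what is possible without these changes.

**Proposition 7.** *Consider the setting of Theorem 4.*

*(a) Suppose a sampler gives weight zero to a prescribed number $M<N$ of initial draws and uses a single proposal afterwards. Then $\sup_{\mathcal B}D_N\ge cN^{d/(d+2s)}$.*

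*(b) Suppose two partial derivatives of $f_0$ are nonzero at some interior zero. If a density $q$ is multilinear on the cells of a grid of width $h\le1$, then $\int(\sqrt{q^*}-\sqrt q)^2\ge ch^2$ for $f=f_0$.*

*Proof.* See Appendix A.

By (b) and Lemma 1, LBFP proposals with $\mathcal O(N)$ bins lose at least $cN^{1-2/d}$ draws at such an integrand, however they are learned. For $s\ge2$ both lower bounds exceed $\rho_N$ by a power of $N$.

### 4.2 Computational Remarks

For $1<s<2$ the local polynomials are affine, and a bin splits after $d+1$ accepted points. Affine pieces also suffice for $s=2$ if the interpolated functions have bounded second derivatives, because the upper bounds use only an approximation error of order $\ell_Q^s$. In these cases the normalizing constants are explicit, and for fixed $d$ both algorithms take $\mathcal O(N\log N)$ expected operations (Appendix B).

For higher degrees, the integral of the modulus of a polynomial over a bin must be computed numerically. This needs no evaluations of $f$, and our theorems treat it as exact.

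## 5. CONCLUDING REMARKS

The cost of learning the optimal proposal depends on the geometry of its zeros, and $\Psi_t$ measures this dependence. At a regular sign change, no exploration scheme improves on the order attained by adding the local error scale to the modulus of an interpolant.

The deficiency bounds from below concern estimators of the form (1). Control variates, or separate estimates of positive and negative parts, can go below $\sigma_*^2/N$ (Owen and Zhou 2000; Neddermeyer 2009; Owen 2025). The bounds on $H_N$ apply to any sampler whose draws are meant to follow $q^*$. We have assumed a bounded domain and known smoothness, and we have not studied the constants numerically.

## APPENDIX A

We write $KQ$ for the concentric dilate of $Q$ by the factor $K$, and $Q^*=3Q\cap\Omega$. Dyadic cubes are half-open and null sets are ignored.

**Proof of Lemma 1.** Let $\chi_t=\chi^2(q_t)$ and $V_t=\sigma_*^2+A^2\chi_t$. We have $\int(\sqrt{q^*}-\sqrt{q_t})^2\le\min\{\chi_t,2\}$, which gives $H_N\le R_N$. Orthogonality of martingale differences, the Cauchy–Schwarz inequality and Jensen's inequality give

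$$
\mathbf E(\hat I-I)^2=\mathbf E\sum_ta_t^2V_t\ge\mathbf E\Big(\sum_tV_t^{-1}\Big)^{-1}\ge\Big(\mathbf E\sum_tV_t^{-1}\Big)^{-1}.
$$

Hence $D_N\ge\sum_t\mathbf E(1-\sigma_*^2/V_t)$. Since $\sigma_*\le A$,

$$
1-\frac{\sigma_*^2}{V_t}\ge\frac{\chi_t}{1+\chi_t}\ge\frac{\min\{\chi_t,2\}}3.
$$

For equal weights, put $z=A^2R_N/\sigma_*^2$. Then $D_N=N-N^2/(N+z)\le z$. ∎

The next three lemmas use Assumption 1.

**Lemma A.1.** *If $B\subset B'\subset\Omega$ are cubes with $\ell_{B'}\le K\ell_B$, then*
$$
\mu(B')\le C_K\int_B(|f|+\ell_B^s)\le C_K\mu(B).
$$

*Proof.* Choose $P\in\Pi$ with $|f-P|\le L\ell_{B'}^s$ on $B'$. Since $B'\subset(2K+1)B$, rescaling and the equivalence of norms on $\Pi$ give $\sup_{B'}|P|\le C_K\ell_B^{-d}\int_B|P|$. Replacing $P$ by $f$ on both sides costs at most $C_K\ell_B^s$. ∎

A dyadic child has at most $2^{-d}$ times the mass of its parent, and by the lemma at least $c$ times that mass. Also $\mu(\Omega)>1$, and $7Q\cap\Omega$ lies in a cube within $\Omega$ of side at most $7\ell_Q$. Therefore

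$$
c/t\le\mu(Q)\le1/t\quad\text{and}\quad\ell_Q^d\sup_{7Q\cap\Omega}|f|\le C\mu(Q)\qquad(Q\in\mathcal Q_t).\tag{A.1}
$$

Suppose $Q,Q'\in\mathcal Q_t$ have intersecting triples and $\ell_{Q'}\le\ell_Q$. Then $Q'\subset7Q$, so $c/t\le\mu(Q')\le C(\ell_{Q'}/\ell_Q)^d/t$. Thus

$$
\ell_{Q'}\asymp\ell_Q\ \text{ if }3Q\cap3Q'\ne\emptyset,\qquad\text{and hence}\qquad\sum_{Q\in\mathcal Q_t}\mathbf 1_{3Q}\le C.\tag{A.2}
$$

We will also use the elementary inequality

$$
\frac{e^2}{|f|+e}\le\max\{1,e/\varepsilon\}^2\,\frac{\varepsilon^2}{|f|+\varepsilon}\qquad(e,\varepsilon>0).\tag{A.3}
$$

**Lemma A.2.** *Let $g$ and $e$ be functions with $0<e\le2$ and $|g-f|\le Ce$. If $q\propto|g|+e$, then*
$$
q\ge c(|f|+e)\qquad\text{and}\qquad\chi^2(q)\le C\int\frac{e^2}{|f|+e}.
$$

*Proof.* Put $u=|g|+e$ and $Z=\int u$. Then $|f|+e\le Cu$, $\big||f|-u\big|\le Ce$ and $Z\le C$. This gives the first claim. The second follows from the identity

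$$
A^2\chi^2(q)+(A-Z)^2=Z\int\frac{(|f|-u)^2}{u}.\qquad∎
$$

**Lemma A.3.** *Suppose the bins are refined as in Step 2 and $q_t\ge c(|f|+\hat h_t^{\,s})$ for all $t$. Then $\mathbf E\max\{1,\hat h_t(x)/h_t(x)\}^{2s}\le C$ for all $x$ and $t$.*

*Proof.* Let $Q$ be a current bin. Its list has fewer than $n$ points, so some unit vector $u$ is orthogonal to all their vectors $v_Q(z)$. The polynomial $u\cdot v$ has $L^2$ norm one and a bounded gradient. Hence $|u\cdot v_Q|\ge1/2$ on a cube $B\subset Q$ of side $c\ell_Q$. Every draw in $B$ is appended to the list. By Lemma A.1, the next draw falls in $B$ with conditional probability at least $c\mu(Q)$.

Let $Q_j$ be the dyadic cube of side $2^{-j}$ containing $x$. Let $\tau_j$ be the number of draws made when it becomes a bin. Then $\tau_{j+1}-\tau_j$ is a sum of $n$ waiting times, each stochastically dominated by a geometric variable of mean $C/\mu(Q_j)$. For $r\ge1$, Minkowski's inequality gives

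$$
(\mathbf E\tau_{j+1}^r)^{1/r}\le C_r\sum_{i\le j}\mu(Q_i)^{-1}\le 2C_r\,\mu(Q_j)^{-1}.
$$

Let $h_t(x)=2^{-J}$ and $1\le i\le J$. By maximality, $\mu(Q_{J-i})>2^{d(i-1)}/t$. Markov's inequality now gives

$$
\mathbf P\big(\hat h_t(x)\ge2^ih_t(x)\big)=\mathbf P(\tau_{J-i+1}\ge t)\le C_r'\,2^{-rdi}.
$$

Choose $r$ with $rd>2s$, multiply by $2^{2si}$ and sum over $i$. ∎

**Proof of Theorem 2.** For a full list, the matrix with rows $v_Q(z)$ has bounded entries and a determinant of modulus at least $2^{-n}$. Its inverse is therefore bounded. So interpolation is a projection onto $\Pi$ of bounded norm in $L^\infty(Q)$, and its error is at most $CL\ell_Q^s$. Hence $|g_t-f|\le C\hat h_t^{\,s}$, which also holds for the initial bin.

Lemma A.2 with $e=\hat h_t^{\,s}$ gives $|f|/q_t\le C$ and the hypothesis of Lemma A.3. Apply (A.3) with $\varepsilon=h_t^s$ to the bound on $\chi^2(q_t)$ and take expectations. ∎

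For the lower bounds we perturb $f_0$. Given a cube $Q\subset\Omega$ with $\ell_Q\le1/3$, choose a smooth function $b_Q$ such that:

- $b_Q=1$ on $Q$ and $b_Q=0$ outside $3Q$;
- $\int_\Omega b_Q=0$;
- its derivatives of order $j\le\lfloor s\rfloor+1$ are bounded by $C\ell_Q^{-j}$.

To construct it, subtract from a cutoff function a multiple of a bump supported in a cube of side $\ell_Q$ within $Q^*\setminus Q$.

Let $\mathcal C$ be a finite family of cubes in $\Omega$ whose sides are powers of $1/2$ not exceeding a small constant $\ell_0=\ell_0(d,s,L)$. Assume that cubes of equal side have disjoint interiors. For $\xi\in\{-1,0,1\}^{\mathcal C}$ put

$$
f_\xi=f_0+\kappa\sum_{Q\in\mathcal C}\xi_Q\ell_Q^sb_Q,\qquad q_\xi^*\propto|f_\xi|.
$$

Then $\int f_\xi=\int f_0$ and $\|f_\xi-f_0\|_s\le C\kappa$. To check the latter, let $m=\lfloor s\rfloor+1$ and consider a cube of side $r$. The terms of one side $\ell\le r$ have a sum bounded by $C\kappa\ell^s$. For $\ell>r$, their sum differs from a Taylor polynomial in $\Pi$ by at most $C\kappa\ell^{s-m}r^m$. Summing over dyadic $\ell$ gives $C\kappa r^s$.

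We fix $\kappa>0$ so small that $\|f_\xi-f_0\|_s\le\eta\le1/(2L)$. All $f_\xi$ then satisfy Assumption 1 with $2L$.

**Lemma A.4.** *Suppose that integers $1\le t_Q\le N$ and numbers $\psi_Q>0$ satisfy the following conditions.*

*(i) For all $\xi$ and $Q$,*
$$
t_Q\int_{Q^*}q_\xi^*\le\frac14\qquad\text{and}\qquad\psi_Q\le\int_Q\frac{\ell_Q^{2s}}{|f_\xi|+\ell_Q^s}.
$$

*(ii) The sets $\operatorname{int}Q\times(t_Q/2,t_Q]$ are disjoint, and $\sum_Qt_Q\psi_Q\mathbf 1_{Q^*}\le K$.*

*Then, for every sampler, the average of $H_N$ over $\xi$ is at least $c\sum_Qt_Q\psi_Q$. Here $c$ depends also on $\kappa$ and $K$.*

*Proof.* Let $\xi$ be uniformly distributed, and include it in all probabilities and expectations.

We first bound the cost of not visiting a cube. Fix $Q$, of side $\ell$, and all coordinates of $\xi$ other than $\xi_Q$. For $\xi_Q=i$, denote the integrand, its absolute integral and its optimal proposal by $f^{(i)}$, $A^{(i)}$ and $q^{(i)}$. Then $|A^{(i)}-A^{(0)}|\le C\kappa\ell^{s+d}$. At each $x\in Q$, some $i=\pm1$ satisfies $|f^{(i)}(x)|=|f^{(0)}(x)|+\kappa\ell^s$. For this $i$, if $\ell_0$ is small enough,

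$$
q^{(i)}(x)-q^{(0)}(x)\ge\kappa\ell^s\Big(\frac1{2L}-C\ell^d\Big)\ge c\kappa\ell^s.
$$

Also $q^{(i)}+q^{(0)}\le C(|f^{(0)}|+\ell^s)$. For every number $q\ge0$ it follows that, at $x$,

$$
\sum_{j=-1}^1\big(\sqrt{q^{(j)}}-\sqrt q\big)^2\ge\frac{(q^{(i)}-q^{(0)})^2}{4(q^{(i)}+q^{(0)})}\ge\frac{c\kappa^2\ell^{2s}}{|f^{(0)}|+\ell^s}.
$$

Let $U_{Q,t}$ be the event that $x_1,\dots,x_{t-1}$ all avoid $Q^*$. The three integrands agree outside $Q^*$. Hence the probability of $U_{Q,t}$, and the law of $q_t$ on this event, are the same for all three. Integrating over $Q$ and averaging gives

$$
\mathbf E\int_Q\big(\sqrt{q_\xi^*}-\sqrt{q_t}\big)^2\ge c_1\psi_Q\,\mathbf P(U_{Q,t}).\tag{A.4}
$$

Only the second condition in (i) has been used so far.

Next we bound the cost of visiting. Let $\nu$ be the measure on $\Omega$ with density $\sum_{t\le N}\mathbf E(\sqrt{q^*_\xi}-\sqrt{q_t})^2$. Its total mass is the average of $H_N$, which is finite. Since $q_j\le2q_\xi^*+2(\sqrt{q_\xi^*}-\sqrt{q_j})^2$, we have for $t\le t_Q$

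$$
1-\mathbf P(U_{Q,t})\le\sum_{j<t}\mathbf E\int_{Q^*}q_j\le\frac12+2\nu(Q^*).
$$

Sum (A.4) over $Q$ and over the integers $t\in(t_Q/2,t_Q]$. By (ii),

$$
\nu(\Omega)\ge\frac{c_1}2\sum_Qt_Q\psi_Q\Big(\frac12-2\nu(Q^*)\Big)\ge\frac{c_1}4\sum_Qt_Q\psi_Q-c_1K\nu(\Omega).
$$

Rearranging proves the lemma. ∎

**Proof of Theorem 3.** For the lower bound, let $\mathcal C$ be the partition $\mathcal Q_{N/\theta}$ of $f_0$, where $\theta\in(0,1)$ is a small constant. Its sides are at most $\theta^{1/(d+s)}\le\ell_0$. By (A.2), for small $\kappa$,

$$
|f_\xi-f_0|\le C\kappa\ell_Q^s\le\ell_Q^s/2\quad\text{on }Q^*.
$$

Thus $f_\xi\in\mathcal N_N$. Take

$$
t_Q=N,\qquad\psi_Q=\frac12\int_Q\frac{\ell_Q^{2s}}{|f_0|+\ell_Q^s}.
$$

By (A.1), $\int_{Q^*}q_\xi^*\le C\theta/N$ with $C$ independent of $\theta$, so (i) holds for small $\theta$. Condition (ii) follows from (A.2) and $N\psi_Q\le N\ell_Q^{d+s}\le\theta$. Lemma A.4 gives the bound $cN\Psi_{N/\theta}(f_0)$. Masses decrease at least by the factor $2^{-d}$ per level, so $h_{N/\theta}\ge ch_N$. By (A.3), $\Psi_{N/\theta}(f_0)\ge c\Psi_N(f_0)$.

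For the upper bound, let $f\in\mathcal N_N$ and $t\le N$. On a cube $Q$ of the partition $\mathcal Q_t$ of $f_0$, we have $|f|+\ell_Q^s\ge(|f_0|+\ell_Q^s)/2$. So the mass of $Q$ computed from $f$ is at least $c/t$. The masses of its ancestors grow geometrically, so the function $h_t$ computed from $f$ is at most $C\ell_Q$ on $Q$. By (A.3), $\Psi_t(f)\le C\Psi_t(f_0)$. Now apply Theorem 2. ∎

**Proof of Theorem 4.** For small $\eta$, all $f\in\mathcal B$ satisfy Assumptions 1 and 2 with $2L$, and $\sigma_*^2=4\int f^+\int f^-\ge c$.

*Upper bound.* The functions $f$ and $\nabla f$ are uniformly equicontinuous. Hence, on every cube of side at most some $r_0>0$, either $|f|\ge c$ throughout, or one partial derivative has a fixed sign and modulus at least $c$ throughout. It follows that $\sup_Q|f|\ge c\ell_Q$ for all cubes $Q\subset\Omega$, and that $\{|f|\le\varepsilon\}$ has volume at most $C\varepsilon$. Therefore

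$$
h_t\le Ct^{-1/(d+1)},\qquad\int\frac1{|f|+\varepsilon}\le C\log\frac2\varepsilon\quad(0<\varepsilon\le1).\tag{A.5}
$$

By (A.3), $\Psi_t(f)\le Ct^{-2s/(d+1)}\log(t+1)$. Theorem 2 and Lemma 1 give all three upper bounds.

*Lower bound.* By Lemma 1 it suffices to treat $H_N$. The proof of Theorem 3 with $N=1$ shows that the first draw alone contributes a positive constant for some $f\in\mathcal B$ with $\int f=\int f_0$. This settles the case $2s>d+1$ and every bounded range of $N$. Assume now that $2s\le d+1$ and that $N$ is large.

The function $f_0$ has an interior zero. After relabeling the coordinates, $\partial_1f_0$ has a fixed sign and modulus at least $c$ near this point. There the zero set is a $C^1$ graph over the other $d-1$ coordinates. Put $h=N^{-1/(d+1)}$. For each dyadic $\ell\in[h,h^{1/s}]$, choose at least $c\ell^{1-d}$ disjoint cubes of side $\ell$ in this neighborhood, centered on the graph. Let $\mathcal C$ contain the cubes of all these sides. By the choice of the largest side,

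$$
\sup|f_\xi-f_0|\le C\kappa h\le C\kappa\ell_Q\qquad\text{for every }Q\in\mathcal C.\tag{A.6}
$$

Fix $Q\in\mathcal C$, of side $\ell$. By (A.6), $|f_\xi|\le C\ell$ on $Q^*$. So the first part of (i) holds for $t_Q=\lfloor\theta\ell^{-d-1}\rfloor$ with a small constant $\theta$. For large $N$ we have $1\le t_Q\le N$.

Consider the segments that cross $Q$ parallel to the first axis and pass within $c'\ell$ of its center, with $c'$ small. At the two ends of such a segment, $f_0$ has opposite signs and modulus at least $c\ell$. By (A.6), for small $\kappa$ every $f_\xi$ vanishes somewhere on the segment. The $f_\xi$ are uniformly Lipschitz and $s>1$, so

$$
\int_Q\frac{\ell^{2s}}{|f_\xi|+\ell^s}\ge c\ell^{d-1}\int_0^{\ell/2}\frac{\ell^{2s}\,dy}{Cy+\ell^s}\ge c\ell^{2s+d-1}\log\frac1\ell=:\psi_Q.
$$

Thus $t_Q\psi_Q\asymp\ell^{2s-2}\log(1/\ell)$, which is summable over dyadic $\ell$. Triples of cubes of equal side have bounded overlap. The values of $t_Q$ for different sides differ by a factor of at least four. Hence (ii) holds, and Lemma A.4 gives

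$$
\sup_{\mathcal B}H_N\ge c\sum_{\substack{h\le\ell\le h^{1/s}\\ \ell\text{ dyadic}}}\ell^{2s-d-1}\log\frac1\ell.
$$

If $2s<d+1$, the smallest side contributes $cN^{1-2s/(d+1)}\log N$. If $2s=d+1$, there are at least $c\log N$ terms, each at least $c\log N$. ∎

**Proof of Corollary 5.** In case 1 we have $h_t\asymp t^{-1/d}$, and the claim follows.

In cases 2 and 3, put $h=t^{-1/(d+k)}$ and $\varepsilon=h^s$. Since $\sup_Q|f|\ge(\ell_Q/2)^k$, we have $h_t\le Ch$ everywhere. Where all coordinates occurring in $f$ have modulus at most $h$, (A.1) gives $c/t\le2h_t^d(h+h_t)^k$, so $h_t\ge ch$. By (A.3), $\Psi_t$ lies between constant multiples of the integrals of $\varepsilon^2/(|f|+\varepsilon)$ over this region and over $\Omega$. Now use $r=h$ and $r=1/2$ in

$$
\int_{[0,r]^k}\frac{dy}{y_1\cdots y_k+\varepsilon}\asymp\log^k\frac{r^k}\varepsilon\quad(r^k\ge2\varepsilon),\qquad
\int_0^r\frac{dy}{y^k+\varepsilon}\asymp\varepsilon^{1/k-1}\quad(r^k\ge\varepsilon,\ k\ge2).
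$$

The first estimate holds because a product of $k$ independent uniform variables has density $\log^{k-1}(1/z)/(k-1)!$. The second follows by scaling.

In case 4, let
$$
G_x(r)=r^d\big(\max\{|f(z)|:z\in\Omega,\ |z-x|_\infty\le r\}+r^s\big),
$$
and define $r_t(x)$ by $G_x(r_t(x))=1/t$. By (A.1), $G_x(h_t(x))\asymp1/t$. Since $G_x(Kr)\ge K^dG_x(r)$ for $K\ge1$, it follows that $r_t\asymp h_t$.

The function $r_t^{2s}/(|f|+r_t^s)$ is globally subanalytic in $(t,x)$. Comte, Lion and Rolin (2000) prove that the finite volumes of the fibers of a globally subanalytic set are given by a polynomial in globally subanalytic functions of the parameter and their logarithms. Apply this to the region under the graph. For large $t$, the integral is then a polynomial in $\log t$ whose coefficients are convergent Puiseux series in $1/t$. Its leading term has the stated form.

The final assertions follow from Theorems 2 and 3. ∎

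**Proof of Theorem 6.** *Regret.* As in Theorem 2, $|\hat p_t-\tilde p|+|g_t-\varphi\tilde p|\le C\hat h_t^{\,s}$. At an update time, $\int\hat p_t$ and $\int g_t$ are therefore within $C\delta_t$ of $\alpha$ and $\alpha I$. If $\delta_t$ is below a small constant, this gives $|\breve I_t-I|\le C\delta_t$. Otherwise the same bound follows from $|\breve I_t|\le C/\delta_t$. Consequently

$$
|g_t-\breve I_t\hat p_t-f|\le Ce_t,\qquad e_t=\hat h_t^{\,s}+\delta_t,
$$

and Lemmas A.2 and A.3 apply.

Put $\varepsilon=t^{-s/(d+1)}$. The last update occurred after time $t/2$. So Lemma A.3, (A.5) and Jensen's inequality give $\mathbf E\max\{1,e_t(x)/\varepsilon\}^2\le C$. By (A.3) and (A.5), $\mathbf E\chi^2(q_t)\le C\varepsilon^2\log(t+1)$. Hence $R_N\le C\rho_N$.

*Mean square error.* Let $\Lambda=\log N$ and $\chi_t=\chi^2(q_t)$. Put

$$
w_t=\frac{p(x_t)}{q_t(x_t)},\qquad Y_t=(\varphi(x_t)-I)w_t,\qquad\zeta_t=w_t-1.
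$$

The partial sums $S_t$ of the $Y_t$ and $T_t$ of the $\zeta_t$ are martingales, and $\hat I-I=S_N/(N+T_N)$.

There are at most $2^dt$ bins at time $t$, so convexity gives $\delta_t\ge ct^{-s/d}$. Write $\mathbf E'$ for the expectation given the past. From $q_t\ge c(|f|+\delta_t)$ and (A.5),

$$
|Y_t|\le C,\quad\chi_t\le C,\quad\mathbf E'Y_t^2=\sigma_*^2(1+\chi_t),\quad\mathbf E'|\zeta_t|\le2,\quad\mathbf E'w_t^2\le C\Lambda.
$$

In particular $\mathbf ES_N^2=\sigma_*^2(N+R_N)$, $\mathbf ES_t^2\le CN$ and $\mathbf ET_t^2\le CN\Lambda$. Let

$$
\beta_t=\mathbf E'Y_t\zeta_t=\sigma_*\int\operatorname{sgn}(f)\,p\,\frac{q^*}{q_t},\qquad\beta=\sigma_*\int\operatorname{sgn}(f)\,p.
$$

Then $|\beta_t|\le C$, and the Cauchy–Schwarz inequality gives $|\beta_t-\beta|\le C(\Lambda\chi_t)^{1/2}$.

Abbreviate $S=S_{t-1}$ and $T=T_{t-1}$. Since $\mathbf ES=\mathbf ET=0$,

$$
\mathbf E(S_t^2T_t-S^2T)=\mathbf E\big[2S(\beta_t-\beta)+\sigma_*^2T\chi_t+Y_t^2\zeta_t\big].
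$$

The modulus of the right side is at most $C(N\Lambda\,\mathbf E\chi_t)^{1/2}+C$. Similarly,

$$
\mathbf E(S_t^2T_t^2-S^2T^2)=\mathbf E\big[S^2\zeta_t^2+4ST\beta_t+2SY_t\zeta_t^2+T^2Y_t^2+2TY_t^2\zeta_t+Y_t^2\zeta_t^2\big]\le CN\Lambda.
$$

Summing over $t$ gives

$$
|\mathbf ES_N^2T_N|\le CN\big(\sqrt{\Lambda R_N}+1\big),\qquad\mathbf ES_N^2T_N^2\le CN^2\Lambda.\tag{A.7}
$$

Let $z=T_N/N\ge-1$. Since $w_t\ge0$, we have $\mathbf E'e^{-\theta w_t}\le\exp(-\theta+C\theta^2\Lambda)$ for $\theta>0$. Chernoff's bound yields $\mathbf P(z<-1/2)\le e^{-cN/\Lambda}$. On this event, both $N^2(\hat I-I)^2$ and $S_N^2|1-2z|$ are at most $CN^2$. On its complement, $|(1+z)^{-2}-1+2z|\le Cz^2$. Hence

$$
N^2\mathbf E(\hat I-I)^2=\mathbf ES_N^2-\frac2N\mathbf ES_N^2T_N+\mathcal O\big(N^{-2}\mathbf ES_N^2T_N^2+1\big).
$$

Now (A.7) proves the expansion, and the bound on $D_N$ follows as in Lemma 1.

*Converse.* Apply Theorem 4 with $f_0=(\varphi-I)\tilde p$. For $f\in\mathcal B$ with $\int f=0$, the function $I+f/\tilde p$ has mean $I$ under $p$. It satisfies Assumption 3 with a fixed $L'$, and its optimal proposal is proportional to $|f|$. When $\tilde p$ and $I$ are known, evaluating it is equivalent to evaluating $f$. ∎

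**Proof of Proposition 7.** (a) Let $\mathcal C$ consist of all dyadic cubes of one side $\ell\asymp(M+1)^{-1/d}$, chosen so that $\ell\le\ell_0$ and $\ell^{-d}\ge2\cdot4^dM$. A point lies in at most $4^d$ of the sets $Q^*$. So at least half of these sets contain no pilot point.

Sum (A.4) with $t=M+1$ and $\psi_Q=c\ell^{2s+d}$. For some $\xi$ this gives $\mathbf E\int(\sqrt{q^*_\xi}-\sqrt{q_{M+1}})^2\ge c\ell^{2s}$. The proof of Lemma 1, applied to the last $N-M$ draws, then shows

$$
D_N\ge M+c(N-M)(M+1)^{-2s/d}\ge c'N^{d/(d+2s)}.
$$

(b) By subdividing the grid we may assume that $h$ is small. Say $\partial_1f_0$ and $\partial_2f_0$ are nonzero at the given zero. Nearby, the zero set consists of the points $(\gamma(x'),x')$, where the derivative of $\gamma$ in the second coordinate is bounded above and away from zero in modulus. Hence, for a set of $x'$ of measure at least $c$, the value $\gamma(x')$ has distance at least $h/4$ from all grid values of the first coordinate.

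For such $x'$, the function $y\mapsto q(\gamma(x')+hy,x')/h$ is affine on $[-1/4,1/4]$. On the same interval, $q^*(\gamma(x')+hy,x')/h$ converges uniformly to $b(x')|y|$ as $h\to0$, where $b\ge c$. The square roots of nonnegative affine functions form a closed cone in $L^2[-1/4,1/4]$ that does not contain $\sqrt{|y|}$. Each of these segments therefore contributes at least $ch^2$. Integrate over $x'$. ∎

## APPENDIX B

Store the integrals of the unnormalized proposal over the bins in a balanced tree of partial sums. A bin can then be selected or replaced in $\mathcal O(\log N)$ operations. Within a bin, sample by rejection from the uniform distribution, bounding the polynomial through its coefficients. By the equivalence of norms on $\Pi$, the expected number of trials is bounded. The trials do not evaluate $f$.

For an affine piece with all $b_i\ne0$, repeated integration gives

$$
\int_{[0,1]^d}|a+b\cdot y|\,dy=\frac1{(d+1)!\prod_ib_i}\sum_{j\in\{0,1\}^d}(-1)^{d-|j|}\,|a+b\cdot j|\,(a+b\cdot j)^d.
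$$

Coordinates with $b_i=0$ are dropped first. Each split needs $2^d$ such integrals. Algorithm 2 also recomputes all $\mathcal O(t)$ bin integrals when $t$ is a power of two, which adds $\mathcal O(N)$ integrals in total.

## REFERENCES

Achddou, J., Lam-Weil, J., Carpentier, A., and Blanchard, G. (2019), "A Minimax Near-Optimal Algorithm for Adaptive Rejection Sampling," in *Algorithmic Learning Theory*; arXiv:1810.09390.

Birman, M. S., and Solomyak, M. Z. (1967), "Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$," in *Mathematics of the USSR-Sbornik*, 2, 295-317.

Branchini, N., and Elvira, V. (2025), "Towards Adaptive Self-Normalized Importance Samplers," arXiv:2505.00372.

Campanato, S. (1964), "Proprietà di una famiglia di spazi funzionali," in *Annali della Scuola Normale Superiore di Pisa*, 18, 137-160.

Chen, Y.-C., and Choe, Y. (2019), "Importance Sampling and Its Optimality for Stochastic Simulation Models," in *Electronic Journal of Statistics*, 13, 3386-3423.

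Comte, G., Lion, J.-M., and Rolin, J.-P. (2000), "Nature log-analytique du volume des sous-analytiques," in *Illinois Journal of Mathematics*, 44, 884-888.

Delyon, B., and Portier, F. (2018), "Asymptotic Optimality of Adaptive Importance Sampling," arXiv:1806.00989.

——— (2021), "Safe Adaptive Importance Sampling: A Mixture Approach," in *Annals of Statistics*, 49, 885-917.

DeVore, R. A., and Sharpley, R. C. (1984), *Maximal Functions Measuring Smoothness*, Memoirs of the American Mathematical Society, 293.

Gaïffas, S. (2005), "Convergence Rates for Pointwise Curve Estimation With a Degenerate Design," in *Mathematical Methods of Statistics*, 14, 1-27.

Hesterberg, T. (1995), "Weighted Average Importance Sampling and Defensive Mixture Distributions," in *Technometrics*, 37, 185-194.

Hodges, J. L., and Lehmann, E. L. (1970), "Deficiency," in *Annals of Mathematical Statistics*, 41, 783-801.

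Lu, X., Rainforth, T., Zhou, Y., van de Meent, J.-W., and Teh, Y. W. (2018), "On Exploration, Exploitation and Learning in Adaptive Importance Sampling," arXiv:1810.13296.

Neddermeyer, J. C. (2009), "Computationally Efficient Nonparametric Importance Sampling," in *Journal of the American Statistical Association*, 104, 788-802. Theorem and assumption numbers refer to arXiv:0805.3591.

Owen, A. B. (2025), "Zero Variance Self-Normalized Importance Sampling via Estimating Equations," arXiv:2510.00389.

Owen, A. B., and Zhou, Y. (2000), "Safe and Effective Importance Sampling," in *Journal of the American Statistical Association*, 95, 135-143.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Zhang, P. (1996), "Nonparametric Importance Sampling," in *Journal of the American Statistical Association*, 91, 1245-1253.
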